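\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\con}{\operatorname{con}}
\newcommand{\except}{\text{ except }}
\newcommand{\Do}{\mathit{do}}
\newcommand{\Test}{\textsc{Check}}

\title{Short Proofs of the Entailment and Update Theorems for $\psi$-forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider PSIPLAN, the representation that Babaian and Schmolze introduced for planning with incomplete knowledge. Its states consist of ground atoms and $\psi$-forms, which are quantified negative clauses with exceptions, in a function-free language with infinitely many constants. We give short, self-contained proofs of its two central results. The first characterizes entailment and decides it in polynomial time when clause length, number of variables and arity are bounded. The second says that the update of a satisfiable, saturated state by a deterministic action with unconditional effects is correct and complete. For entailment we test one generic instance at a time and use symmetry in place of the calculus of $\psi$-forms. The running time remains linear in the number of $\psi$-forms, and the original restriction to fixed length forms is not needed. For update we write down the required predecessor world explicitly.
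\end{abstract}

\section{Introduction}

An agent in an open world has to reason about objects that it cannot list. A robot in a mail room, for example, may know that \emph{no parcel is both opened and undelivered, apart possibly from parcel $B$}, and have no idea which parcels exist. To plan, it must decide whether such statements imply the preconditions of an action. It must also revise them after acting, keeping exactly the knowledge that is still justified.

Babaian and Schmolze \cite{BS06} call these statements $\psi$-forms and build the PSIPLAN representation on them. Their main result is that both tasks have sound, complete and tractable solutions. We reprove both halves of it. All time bounds assume, as theirs do, that clause length, number of variables and predicate arity are bounded.

\begin{itemize}
\item We prove their $\psi$-form Entailment Theorem (Theorem~\ref{th:criterion}) and give a four-step decision procedure (Theorem~\ref{th:check}). It decides whether $n$ forms entail a form with $v$ variables in time $O(nE^{v+1})$, where $E$ bounds the number of exceptions per form. In \cite{BS06} a bound of this shape is stated only for forms without repeated predicate symbols, and a larger one for fixed length forms. Here it holds for all $\psi$-forms.
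\item We prove their update theorem (Theorem~\ref{th:update}). On satisfiable, saturated states, the update rule for PSIPLAN actions is correct and complete, preserves saturation and minimality, and takes polynomial time.
\end{itemize}

These theorems rest on three elementary lemmas (\ref{lm:least}, \ref{lm:generic} and \ref{lm:star}), and no outside result is used. Two auxiliary facts from \cite{BS06}, closure under image and e-difference and computability of a saturated state, follow as corollaries. The three theorems do not depend on them.

\subsection{Prior Approaches}

The procedure of \cite{BS06} finds a form that nearly entails the query, computes the exact remainder as a set of $\psi$-forms, and recurses. Most of the work lies in computing the remainder. It involves several kinds of set unification, a formula for the ``holes'' that exceptions leave, three cases, and a count of the matches between two clauses. The update proof there analyses resolution derivations and builds a predecessor world in three stages.

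A standard alternative for entailment is to ground the query over all constants of the input and a few new ones, since unmentioned constants are interchangeable \cite{Lev98,FCLL12}. This is simple but proves less. The input may mention about $nE$ constants, so the resulting bound is $O((nE)^{v+1})$, and linearity in $n$ is lost.

We keep from \cite{BS06} the idea of a recursion that loses a variable at each level, and we take the symmetry from the grounding method. The simplification comes from applying that symmetry to \emph{one form at a time}. A form that entails one generic instance of the query entails every instance that is generic for the constants of that form and the query. Only those few constants need to be tried next, and the remainder is never computed.

\subsection{A brief look at the method}

\begin{example}\label{ex:main}
Let us check that $\psi_1$ and $\psi_2$ together entail $\psi$, where
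\begin{align*}
\psi_1&=[\neg P(x,A,u)\except\{\{x=B\}\}],\\
\psi_2&=[\neg P(B,A,G)\vee\neg P(D,z,H)\except\{\{z=A\}\}],\\
\psi&=[\neg P(y,A,G)\vee\neg P(D,z,H)].
\end{align*}
Replace $y,z$ in $\psi$ by new constants $Y,Z$. The resulting clause contains $\neg P(Y,A,G)$, which belongs to $\psi_1$. By symmetry, $\psi_1$ handles all instances in which $y$ and $z$ are distinct and lie outside $\{A,B,D,G,H\}$. Finitely many cases remain, each with one variable, and we treat them in the same way. In the case $y=B$, for instance, a new value for $z$ gives a clause of $\psi_2$. In its subcase $z=A$ the clause contains $\neg P(D,A,H)$, which again belongs to $\psi_1$.
\end{example}

Section~\ref{sec:language} fixes the language. Section~\ref{sec:calculus} treats entailment and Section~\ref{sec:psiplan} treats update. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conclusions} concludes.

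\section{The language of $\psi$-forms}\label{sec:language}

\subsection{Definitions and notation}

The language is that of \cite{BS06}. It has infinitely many constants and no other function symbols. By a \textbf{clause} we always mean a finite disjunction of negated atoms, and we identify it with the \emph{set of its atoms}. We write $\var(N)$ for the variables of a clause $N$, $[N]$ for the set of its ground instances, and $\con(\cdot)$ for the constants written in an expression. An \emph{instance} is ground unless we call it a substitution instance.

A \textbf{$\psi$-form} is an expression $\psi=[M\except\{\sigma_1,\dots,\sigma_e\}]$. Its \textbf{main clause} $\M(\psi)=M$ is nonempty, and each $\sigma_i$ binds variables of $M$ to constants or to variables of $M$. The clauses $M\sigma_i$ are its \textbf{exception clauses}. We identify $\psi$ with the set of ground clauses
\[
[M]-\bigl([M\sigma_1]\cup\dots\cup[M\sigma_e]\bigr).
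\]
A clause, or a form with that main clause, is \textbf{fixed length} if no two of its atoms unify after being renamed apart. This property passes to subclauses and substitution instances. We never assume it.

A \textbf{state of knowledge} (SOK) is a set $s=F\cup\Psi$, where $F$ is a finite set of ground atoms and $\Psi$ is a finite set of $\psi$-forms. A \textbf{clause of $s$} is a member of one of the forms in $\Psi$.

In time bounds, $m=|F|$, $n\ge1$ bounds $|\Psi|$, and $E\ge1$ bounds the number of exceptions of each input form. Main clauses have at most $C$ atoms and $V$ variables. As in \cite{BS06}, we treat $C$, $V$ and the arities as constants, and operations on symbols have unit cost. We can then test $c\in[M]$ in time $O(1)$ by trying all maps from the atoms of $M$ onto those of $c$. Hence we can test $c\in\psi$ in time $O(E)$.

\subsection{$\psi$-form Logic}

A \textbf{world} $w$ matters only through the truth values it gives to ground atoms, so we identify it with its set of true atoms. Thus a ground clause $c$ is \emph{false} in $w$ exactly when $c\subseteq w$. Forms and sets are read as conjunctions. The set of models of $s$ is $I(s)$, and $s\models q$ means that $q$ holds in all of them.

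\begin{lemma}\label{lm:least}
Let $s=F\cup\Psi$ be an SOK and $c$ a ground clause, possibly empty. Then $s\models c$ if and only if $d\subseteq F\cup c$ for some clause $d$ of $s$. If $s$ is satisfiable, the atoms it entails are exactly those in $F$.
\end{lemma}

\begin{proof}
If such a $d$ exists, every world that contains $F$ and falsifies $c$ also falsifies $d$. If none exists, the world $F\cup c$ is a model of $s$ that falsifies $c$. The case $c=\emptyset$ shows that a satisfiable $s$ has $F$ itself as a model, which gives the last claim.
\end{proof}

For sets $X,Y$ of ground atoms and clauses, the \textbf{image} and the \textbf{e-difference} are
\[
X\triangleright Y=\{q\in Y: X\models q\},\qquad Y\ominus X=\{q\in Y: X\not\models q\}.
\]
In these expressions an SOK stands for the set of its atoms and clauses.

\section{Reasoning with $\psi$-forms}\label{sec:calculus}

\subsection{Generic Instances}

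A map $h$ from constants to constants acts on ground clauses. We say that $h$ \emph{fixes} a set of constants if it fixes each of its elements. If $h$ fixes $\con(N)$, then $h(N\alpha)=N(h\circ\alpha)$, so
\begin{equation}\label{eq:map}
c\in[N]\ \Longrightarrow\ hc\in[N].
\end{equation}
Applying this to a permutation and its inverse, for the main clause and each exception clause of a form $\psi$, gives
\begin{equation}\label{eq:perm}
\pi\psi=\psi\quad\text{for every permutation $\pi$ that fixes $\con(\psi)$.}
\end{equation}

Let $K\supseteq\con(N)$ be a finite set of constants. A \textbf{$K$-generic} instance of $N$ is one obtained by giving its variables distinct values outside $K$. One exists, since there are infinitely many constants. A \textbf{$K$-specialization} of $N$ is obtained by replacing one variable, throughout $N$, by another variable of $N$ or by a constant in $K$. It has one variable fewer than $N$.

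\begin{lemma}\label{lm:generic}
Let $g$ be a $K$-generic instance of $N$, and let $c\in[N]$. Then $c=hg$ for a map $h$ that fixes $K$. If $c$ is $K$-generic, $h$ can be chosen to be a permutation. Otherwise $c$ is an instance of a $K$-specialization of $N$.
\end{lemma}

\begin{proof}
Write $g=N\gamma$, with $\gamma$ injective and avoiding $K$, and $c=N\alpha$. Take any $h$ that fixes $K$ and sends each $\gamma(x)$ to $\alpha(x)$. If $\alpha$ is injective and avoids $K$, these conditions define an injection on a finite set, and it extends to a permutation. If not, $\alpha$ identifies two variables or sends a variable into $K$.
\end{proof}

\subsection{Entailment}

We begin with the criterion of \cite[\S3.3]{BS06}.

\begin{theorem}\label{th:criterion}
Let $\psi_1,\dots,\psi_n,\psi$ be arbitrary $\psi$-forms, with $\psi$ nonempty.\footnote{Nonemptiness is tacit in \cite{BS06}, and it is needed because everything entails the empty set. It is automatic when each exception eliminates a variable: a generic instance of the main clause then has more new constants than any instance of an exception clause.} Then $\{\psi_1,\dots,\psi_n\}\models\psi$ if and only if, for some $k$,
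\[
[\M(\psi_k)]\models[\M(\psi)]\qquad\text{and}\qquad\{\psi_i:i\ne k\}\models\psi\ominus\psi_k .
\]
\end{theorem}

\begin{proof}
($\Rightarrow$) Let $K$ consist of the constants of all the forms, and let $g$ be a $K$-generic instance of $\M(\psi)$. By Lemma~\ref{lm:generic}, each instance of $\M(\psi)$ is $hg$ for some $h$ fixing $K$. If $g$ were an instance of an exception clause of $\psi$, then by \eqref{eq:map} so would be every $hg$, and $\psi$ would be empty. Hence $g\in\psi$, and Lemma~\ref{lm:least} gives $k$ and $d\in\psi_k$ with $d\subseteq g$. Each $hg$ contains $hd\in[\M(\psi_k)]$, which proves the first condition. By Lemma~\ref{lm:least} again, each clause of $\psi$ is entailed by a single $\psi_i$, and for a clause of $\psi\ominus\psi_k$ we must have $i\neq k$.

($\Leftarrow$) Each clause of $\psi$ is entailed by $\psi_k$ or lies in $\psi\ominus\psi_k$.
\end{proof}

\subsection{Complexity of Entailment}

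Figure~\ref{fig:check} gives the decision procedure. It accepts any SOK, so the atoms in $F$ need no preprocessing. A constant is \emph{fresh} if it occurs in neither $s$ nor $\psi$.

\begin{figure}[ht]
\hrule\medskip
\noindent$\Test(N)$ \quad -- decides whether $s=F\cup\Psi$ entails $[N]\cap\psi$
\begin{enumerate}
\item Form $g$ by replacing the variables of $N$ with distinct fresh constants.
\item If $g\notin\psi$, return \textbf{yes}.
\item Find $\chi\in\Psi$ and $d\in\chi$ with $d\subseteq F\cup g$. If there are none, return \textbf{no}.
\item Let $K=\con(N)\cup\con(\chi)\cup\con(d\cap F)$. Return \textbf{yes} if $\Test(N')$ does so for every $K$-specialization $N'$ of $N$, and \textbf{no} otherwise.
\end{enumerate}
\hrule
\caption{The entailment procedure. The SOK $s$ and the query $\psi$ stay fixed.}\label{fig:check}
\end{figure}

\begin{theorem}\label{th:check}
Let $s$ be any SOK and $\psi$ any $\psi$-form with $v$ variables. Then $\Test(\M(\psi))$ returns yes if and only if $s\models\psi$. For bounded $C$, $V$ and arities it takes time $O(n(m+1)^CE^{v+1})$. In particular, entailment from $n$ forms alone is decided in time $O(nE^{v+1})$.
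\end{theorem}

\begin{proof}
Every clause $N$ that is reached is a substitution instance of $\M(\psi)$ without fresh constants. We show by induction on $|\var(N)|$ that $\Test(N)$ returns yes exactly when $s\models[N]\cap\psi$.

If the call ends at step 2, then $g$ is an instance of an exception clause of $\psi$. Since $g$ is generic for $\con(s)\cup\con(\psi)$, Lemma~\ref{lm:generic} and \eqref{eq:map} show that every instance of $N$ is one too. So $[N]\cap\psi$ is empty. If the call ends at step 3, then $g\in[N]\cap\psi$, and $s\not\models g$ by Lemma~\ref{lm:least}.

At step 4, $K$ contains no fresh constant, so $g$ is $K$-generic. Any $K$-generic instance of $N$ is therefore $\pi g$ for a permutation $\pi$ fixing $K$. By \eqref{eq:perm} and the choice of $K$,
\[
\pi d\in\chi\qquad\text{and}\qquad \pi d\subseteq\pi(d\cap F)\cup\pi g\subseteq F\cup\pi g,
\]
so $s\models\pi g$. Every other instance of $N$ lies in $[N']$ for a $K$-specialization $N'$, and each such $[N']$ is a subset of $[N]$. Hence $s$ entails $[N]\cap\psi$ exactly when it entails every $[N']\cap\psi$. This completes the induction, including the case of ground $N$, which has no specializations.

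For the time bound, $|K|=O(E)$, so each call has $O(E)$ children. The depth is at most $v$, which gives $O(E^v)$ calls. In each call, step 3 dominates. It tests the $O((m+1)^C)$ subsets of $F\cup g$ of size at most $C$ against the $n$ forms, at a cost of $O(E)$ per test.
\end{proof}

\subsection{E-Difference and Image}

The procedure does not compute images or e-differences, but the planners described in \cite{BS06} do. Symmetry also shows that these operations stay within the language.

\begin{lemma}\label{lm:orbits}
Let $K\supseteq\con(N)$ be finite, and let $X\subseteq[N]$ be invariant under the permutations that fix $K$, where $N\ne\emptyset$. Then $X$ is a finite union of $\psi$-forms whose main clauses are substitution instances of $N$. If $N$ has at most $C$ atoms and $V$ variables, $|K|=O(E)$, and membership in $X$ takes time $O(E)$, these forms can be found in time $O(E^{V+1})$.
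\end{lemma}

\begin{proof}
For each $\theta:\var(N)\to K\cup\var(N)$, let $\psi_\theta$ have main clause $N\theta$, with the $K$-specializations of $N\theta$ as its exception clauses. A $K$-generic instance of $N\theta$ has $|\var(N\theta)|$ constants outside $K$, and an instance of a specialization has fewer. By Lemma~\ref{lm:generic}, then, $\psi_\theta$ consists exactly of the $K$-generic instances of $N\theta$, and it is contained in $X$ or disjoint from $X$. Repeated use of the same lemma shows that the $\psi_\theta$ cover $[N]$. We test one clause from each $\psi_\theta$ and keep those contained in $X$. Under the stated bounds there are $O(E^V)$ of them, each of size $O(E)$.
\end{proof}

\begin{corollary}\label{cor:closure}
For arbitrary $\psi$-forms, $\psi_1\triangleright\psi_2$ and $\psi_2\ominus\psi_1$ are finite unions of $\psi$-forms, which are fixed length if $\psi_2$ is. For bounded $C$, $V$ and arities they are computable in time $O(E^{V+1})$.
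\end{corollary}

\begin{proof}
Apply Lemma~\ref{lm:orbits} with $N=\M(\psi_2)$ and $K=\con(\psi_1)\cup\con(\psi_2)$. By Lemma~\ref{lm:least}, $\psi_1\models c$ means that a subset of $c$ lies in $\psi_1$. This gives the membership test and, with \eqref{eq:perm}, the invariance.
\end{proof}

\section{PSIPLAN States and Actions}\label{sec:psiplan}

\subsection{Saturated States of Knowledge}

An SOK is \textbf{saturated} if each ground atom or nonempty ground clause that it entails is entailed by just one of its atoms or forms taken alone. It is \textbf{minimal} if, in addition, none of its clauses is entailed by (that is, contains) a different one. An atom entails no clause. So a saturated $s$ entails $\psi$ exactly when $\Psi$ does, and Theorem~\ref{th:check} decides this in time $O(nE^{v+1})$.

The update proof uses saturation only in the following form, which does not mention entailment.

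\begin{lemma}\label{lm:star}
An SOK $s=F\cup\Psi$ is satisfiable and saturated if and only if
\begin{equation}\tag{$*$}\label{eq:star}
\text{every clause of $s$ contains a clause of $s$ that is disjoint from $F$.}
\end{equation}
\end{lemma}

\begin{proof}
($\Rightarrow$) If $c$ is a clause of $s$, then $s\models c-F$, and $c-F$ is nonempty because $s$ is satisfiable. By saturation, one form of $\Psi$ entails $c-F$. By Lemma~\ref{lm:least}, that form has a clause inside $c-F$.

($\Leftarrow$) Clauses of $s$ are nonempty, so by \eqref{eq:star} none lies inside $F$. Hence $F$ is a model, and $s$ entails only its own atoms. If $s$ entails a ground clause $c$, Lemma~\ref{lm:least} gives a clause $d\subseteq F\cup c$ of $s$. By \eqref{eq:star} we may take $d$ disjoint from $F$, and then $d\subseteq c$.
\end{proof}

\begin{corollary}\label{cor:saturate}
For bounded $C$, $V$ and arities, one can decide in time $O(n(m+1)^CE^{V+1})$ whether an SOK is satisfiable and, if it is, compute a saturated equivalent. Its forms are fixed length if the given ones are.
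\end{corollary}

\begin{proof}
Decide satisfiability by Lemma~\ref{lm:least} with $c=\emptyset$. If $s$ is satisfiable, then for each $\chi\in\Psi$ and each $B\subseteq F$ with $|B|\le C$, add the clauses in
\[
X=\{c: c\cap B=\emptyset,\ c\cup B\in\chi\}.
\]
They follow from $s$, so they are nonempty. The result satisfies \eqref{eq:star}, because it contains $d-F$ for every old clause $d$. Each member of $X$ is an instance of a nonempty subclause $N$ of $\M(\chi)$. Lemma~\ref{lm:orbits}, with $K=\con(\chi)\cup\con(B)$, writes each $X\cap[N]$ as a union of forms in time $O(E^{V+1})$.
\end{proof}

\subsection{Actions}

A ground action $a$ has preconditions and an \textbf{assert list} $\A(a)$, a finite consistent set of ground literals. It is \emph{executable} in $s$ if $s$ entails its preconditions. Let $T$ be the set of atoms occurring in $\A(a)$, and $T^+$ the set of those occurring positively. The action takes a world $w$ to
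\[
\Do(a,w)=(w-T)\cup T^+ .
\]
Writing $\A^-(a)$ for the set of negations of the literals in $\A(a)$, the update rule of \cite{BS06} is
\[
\mathit{update}(s,a)=\bigl((s\ominus\A^-(a))\ominus\A(a)\bigr)\cup\A(a).
\]
By Lemma~\ref{lm:least}, a consistent set of literals entails an atom or a clause only when one of its literals does. So $\mathit{update}(s,a)$ consists of $\A(a)$ and those atoms and clauses of $s$ in which no atom of $T$ occurs. We say that these \textbf{survive}.

\subsection{SOK Update}

An update from $s$ to $s'$ is called \textbf{correct} if $I(s')\subseteq\Do(a,I(s))$, and \textbf{complete} if the reverse inclusion holds.

\begin{theorem}\label{th:update}
Let $s$ be a satisfiable, saturated SOK, let $a$ be executable in $s$, and put $s'=\mathit{update}(s,a)$. Then
\[
I(s')=\Do(a,I(s)).
\]
Moreover, $s'$ is a satisfiable, saturated SOK, and it is minimal if $s$ is. For bounded $C$, $V$ and arities, $s$ can be edited into $s'$ in time $O(|T|(m+n))$, and each form gains at most $C|T|$ exceptions.
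\end{theorem}

\begin{proof}
\emph{Completeness.} If $w\in I(s)$, then $\Do(a,w)$ satisfies $\A(a)$. It agrees with $w$ outside $T$, so it also satisfies everything that survives.

\emph{Correctness.} Given $w'\in I(s')$, put
\[
w=(w'-T)\cup F .
\]
Since $F-T\subseteq w'$ and $w'\cap T=T^+$, we have $\Do(a,w)=w'$. The world $w$ contains $F$. If it contained a clause of $s$, then by \eqref{eq:star} some clause of $s$ would lie inside $w-F\subseteq w'-T$. That clause would survive and be false in $w'$, which is impossible. So $w\in I(s)$.

\emph{Saturation.} The atoms of $s'$ form the set $F'=(F-T)\cup T^+$. A surviving clause contains a clause $d$ of $s$ disjoint from $F$. This $d$ also avoids $T$, so it survives and is disjoint from $F'$. The other clauses of $s'$ are the singletons $\{p\}$ with $p\in T-T^+$, and they are themselves disjoint from $F'$. Thus $s'$ satisfies \eqref{eq:star}.

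\emph{Minimality.} The added clauses are singletons inside $T$, while surviving clauses are nonempty and avoid $T$. So any strict inclusion between clauses of $s'$ was already present in $s$.

\emph{Computation.} Replace $F$ by $F-T$. For each form, with main clause $M$, consider every atom $\ell\in M$ and every $p\in T$ such that $p=\ell\tau$ for a substitution $\tau$ on the variables of $\ell$. Add the exception $\tau$, or delete the form if $\ell$ is ground. An instance of $M$ meets $T$ exactly when it is an instance of one of these $M\tau$, so precisely the surviving clauses remain. Finally add $\A(a)$. This represents $s'$ as an SOK within the stated bounds. No main clause is altered, so fixed length is preserved as well.
\end{proof}

\section{Related Work}\label{sec:related}

\subsection{Entailment}

The language, the update rule, and the logical content of Theorems~\ref{th:criterion} and~\ref{th:update} are due to Babaian and Schmolze \cite{BS06}. So are the fixed length versions of the two corollaries, apart from the dependence on $E$. Their proof of the criterion already instantiates the query with new constants. Ours replaces their analysis of mismatched literals with the map $h$, which is the canonical database argument of Chandra and Merlin \cite{CM77}. Lemma~\ref{lm:least} is the familiar least model argument for Horn clauses \cite{vEK76}.

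Invariance under renaming of unmentioned constants is basic to Levesque's work on incomplete knowledge bases \cite{Lev98}. Lemma~\ref{lm:orbits} is a case of the decomposition into orbits used for nominal sets \cite{BKL14}. In that setting, Healy and Klin \cite{HK26} pass from one generic element of a set to all of them in order to decide a covering problem. Sets given by a term with exceptions were studied by Lassez and Marriott \cite{LM87}.

For image and e-difference taken on their own, \cite[\S3.6]{BS06} lists the bounds $O(E^t)$ and $O(E^{t+1})$, where $t$ counts matches between main clauses. We do not reprove these. The bound in Corollary~\ref{cor:closure} is also polynomial and covers more forms, but it is not always smaller.

One point in the calculus that we bypass needs care. The formula for holes in \cite[\S3.5]{BS06} ranges only over matches of one main clause into the other. In Example~\ref{ex:main} there is a single match of $\M(\psi_1)$ into $\M(\psi)$, and the formula as printed places every instance with $y=B$ in $\psi\ominus\psi_1$. Yet $\psi_1$ entails the instance with $y=B$ and $z=A$. Procedure \Test{} handles this case because it may use a form again after specializing.

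\subsection{Update}

The update rule is related to Winslett's operator \cite{Win88}, as \cite{BS06} observes. It amounts to forgetting the atoms of $T$ \cite{LR94} and then asserting the effects. For propositional prime implicates, forgetting is known to reduce to deleting clauses; see \cite{LLM03}. Drescher and Thielscher \cite{DT11} use the same rule on finite ground lists of prime implicates, and justify it by update algorithms for description logics.

Liu and Lakemeyer \cite{LL09} use forgetting to progress first-order theories through local-effect actions. Their general construction takes a disjunction over all truth assignments to the affected atoms; Cla{\ss}en and Liu \cite{CL26} analyse its size. In PSIPLAN a single assignment suffices, the one that makes true only the atoms already known. Condition \eqref{eq:star} then gives both correctness and the preservation of saturation, without any theory of forgetting or resolution.

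\section{Conclusions}\label{sec:conclusions}

The central results about PSIPLAN follow from two observations.
\begin{itemize}
\item One generic test settles all instances of a query except those in $O(E)$ cases with fewer variables. For bounded clause length, number of variables and arity, this decides entailment from $n$ arbitrary $\psi$-forms in time $O(nE^{v+1})$.
\item When a satisfiable, saturated state is updated, each model $w'$ of the result has the predecessor $(w'-T)\cup F$. This is the only substantial step in showing that the update is correct and complete.
\end{itemize}
Both arguments rely on the clauses being negative, and the first also relies on an infinite supply of constants.

\end{document}
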